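# GKB-BA: an asymptotically optimal algorithm for discrete ill-posed problems with Gaussian noise in the matrix and the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m\times n$ discrete ill-posed problems, $m\ge n$, whose matrix and right-hand side both carry Gaussian white noise of positive level. We show that the best approximation to the *unknown exact solution* from the Golub–Kahan subspace can be recovered from the bidiagonal matrix by solving a triangular fixed-point equation. Given the noise levels, the first $k$ iterates of the resulting algorithm, GKB-BA, equal these best approximations up to an explicit error, with high probability. This requires $k^4(N+k)$ to be small compared with $n$, where $N$ is the effective rank at the level of the matrix noise. Next, fix a Hilbert–Schmidt operator, a solution, the noise levels and $m/n$, and let $n,k\to\infty$ with $k^5/n\to0$. Then the noise levels need not be known, and the error tends to an explicit limit. No method attains a smaller limit for all choices of singular vectors, even if it is told everything else about the problem. For $m>n$ and solutions of low smoothness, optimally tuned Tikhonov regularization exceeds this limit by a factor that is unbounded as the matrix noise tends to zero.

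**Keywords** Ill-posed problems · Hybrid methods · Golub–Kahan bidiagonalization · Operator noise

**Mathematics Subject Classification (2020)** 65F22 · 65F10 · 62C20 · 60B20

## 1 Introduction

We wish to recover a vector $f\in\mathbb R^n$ from

$$A=A_0+E\in\mathbb R^{m\times n}\quad(m\ge n),\qquad g=g_0+e,\qquad g_0=A_0f, \tag{1.1}$$

where the singular values of $A_0$ decay to zero, and $E$ and $e$ are noise. The classical approach is Tikhonov regularization,

$$f_\lambda=(A^TA+\lambda^2I)^{-1}A^Tg,\qquad r_\lambda=g-Af_\lambda. \tag{1.2}$$

For large problems one works instead in the Krylov subspaces

$$\mathcal K_k=\operatorname{span}\{A^Tg,\dots,(A^TA)^{k-1}A^Tg\}$$

generated by Golub–Kahan bidiagonalization (GKB). LSQR [27] minimizes the residual over $\mathcal K_k$ and is semiconvergent: its error first falls and then rises. Hybrid methods [7, 8, 26] regularize the projected problem, and their errors are observed to stabilize [15].

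Bazán and Borges [3] gave a theorem of this kind for their algorithm GKB-FP. It uses no noise level, and chooses $\lambda$ as a fixed point of the projected version of $\|r_\lambda\|/\|f_\lambda\|$, following [2, 28]. They showed that the parameters do not increase, and that the iterates stop changing if the limiting parameter is reached. This leaves open the level at which the error settles.

The ideal hybrid iterate is $P_kf$, the orthogonal projection of the exact solution onto $\mathcal K_k$. Its error cannot increase with $k$, and no parameter choice can improve on it. Can $P_kf$ be computed, preferably without knowing the noise levels? And is anything lost by staying in a small Krylov subspace?

The quotient $\|r_\lambda\|/\|f_\lambda\|$ is the norm of the smallest change *in the matrix* that makes $f_\lambda$ an exact solution [29]. This suggests asking both questions for a noisy matrix. We assume throughout that the entries of $E$ and $e$ are independent, with

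$$E_{ij}\sim\mathcal N(0,\tau^2),\qquad e\sim\mathcal N(0,\tfrac{\delta^2}{m}I),\qquad \tau,\delta>0, \tag{1.3}$$

and we put $a=\tau\sqrt n$, $b=\tau\sqrt m$. Thus $\|e\|\approx\delta$ and $\|E\|\approx a+b$.

In this model we construct an algorithm, GKB-BA (for best approximation), and prove two main results. Theorem 4.3 bounds the distance from its iterates to $P_kf$ in finite dimensions, given accurate noise levels. It holds for any $A_0$ and $f$, as long as $k$ and the effective rank are small relative to $n$, and it does not involve the condition number. Theorem 4.7 concerns ever larger discretizations of a fixed Hilbert–Schmidt operator, with $k\to\infty$ and $k^5/n\to0$. It shows that GKB-BA, with noise levels estimated from the data, has asymptotically the smallest error of all methods that do not know the singular vectors of $A_0$. The matrix noise is essential in both proofs; the case $E=0$ studied in [3] is not covered.

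Noisy matrices are commonly treated by truncated or regularized total least squares [9, 11]. The semi-heuristic rules of [14] dispense with $\delta$ but use a bound on $\|E\|$. Minimax rates for smoothness classes in a known basis are obtained in [18]. For an exact matrix, optimal rates for stopped conjugate gradients are proved in [19], and estimation of the noise level from GKB goes back to [17].

On the statistical side, the singular vectors of a noisy low-rank matrix, their optimal shrinkage and principal component regression are analyzed in [5, 10, 12]. Closest in spirit to our algorithm is the work of Lu, Goodhill and Hu [21], who approximate optimal spectral shrinkage by minimizing a leave-one-out risk estimate over a Krylov subspace. Prediction with noisy covariates is studied in [16] through minimax rates and comparison with the best spectral filter. For low-rank matrix estimation with a known prior, the limiting Bayes risk is known [23], and Bayes message passing is optimal among first order methods [24]. Our algorithm uses neither a prior nor the singular values, and it is compared with all estimators, including the constant. To our knowledge these results are new. The techniques that we borrow are credited where they are used.

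Section 2 describes how GKB sees the noise in the matrix. The algorithm is derived in Sect. 3 and analyzed in Sect. 4. Section 5 compares it with Tikhonov regularization and the fixed-point rule, and Sect. 6 concludes.

## 2 Golub–Kahan bidiagonalization of a noisy matrix

After $k<n$ steps started from $g$, GKB has produced matrices $U_{k+1}$, $V_k$ with orthonormal columns $u_j$, $v_j$. It has also produced a lower bidiagonal $B_k\in\mathbb R^{(k+1)\times k}$, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. Let $B_k'$ and $B_k''$ consist of the first and of the last $k$ rows of $B_k$. Then

$$g=\beta_1u_1,\qquad AV_k=U_{k+1}B_k,\qquad A^TU_k=V_k(B_k')^T. \tag{2.1}$$

The columns of $V_j$ span $\mathcal K_j$, and we write $\mathcal U_j$ for the range of $U_j$. We assume exact arithmetic. Since $A$ has a density and is independent of $g$, breakdown has probability zero.

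Let $A_0=\sum_i\sigma_ip_iq_i^T$ be a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\cdots$. For $t\ge1$ define the effective rank $N$ and the number $\varepsilon$ by

$$N=\sum_i\min\{1,\sigma_i^2/a^2\},\qquad \varepsilon=\sqrt{(N+k+t^2)/n}. \tag{2.2}$$

We write $C$ for absolute constants, and assume $k^2\varepsilon\le\varepsilon_0$ with a sufficiently small absolute constant $\varepsilon_0$. Let $r\le N$ be the number of $\sigma_i>a$, and let $\Pi$ project onto $\operatorname{span}\{p_1,\dots,p_r\}$. Then $A_0'=(I-\Pi)A_0$ satisfies $\|A_0'\|\le a$ and $\|A_0'\|_F\le a\sqrt N$.

We need two standard bounds; see [30, Cor. 5.35] and [13, Props. 10.1, 10.3]. Let $Z\in\mathbb R^{m\times l}$, $l\le m$, be standard Gaussian, and let $Q$ be a fixed matrix. Each of

$$\max_i|\sigma_i(Z)-\sqrt m|\le\sqrt l+t,\qquad \|QZ\|\le\|Q\|_F+\|Q\|(\sqrt l+t) \tag{2.3}$$

holds with probability at least $1-2\exp(-t^2/2)$. The second combines a bound on the mean with Gaussian concentration. By Jensen's inequality it therefore remains true if a fixed set of entries of $Z$ is replaced by zeros.

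Choose, independently of $E$, subspaces of dimension $r+2$ with

$$\mathcal X_0\ni q_1,\dots,q_r,f,\qquad \mathcal Y_0\ni p_1,\dots,p_r,g_0,e,$$

and put $W=P_{\mathcal Y_0}EP_{\mathcal X_0}$. The following technical result splits the part of $E$ seen by GKB into two nearly isometric pieces, up to scaling. Its proof uses the conditioning technique of [1, 6], with Gaussian completion as in [20].

**Lemma 2.1** *There are subspaces $\mathcal X\supseteq\mathcal X_0+\mathcal K_k$ and $\mathcal Y\supseteq\mathcal Y_0+\mathcal U_{k+1}$, and linear maps $F:\mathbb R^n\to\mathcal Y$ and $G:\mathbb R^m\to\mathcal X$, such that $F$ vanishes on $\mathcal X_0$, $G$ vanishes on $\mathcal Y_0$, and*

$$\begin{aligned}(A-F)x&=(A_0+G^T+W)x,&&x\in\mathcal X,\\ (A^T-G)w&=(A_0^T+F^T+W^T)w,&&w\in\mathcal Y.\end{aligned} \tag{2.4}$$

*With probability at least $1-C\exp(-t^2/2)$,*

$$\begin{gathered}\|W\|\le C\varepsilon a,\qquad \|FA_0^T\|+\|GA_0\|\le C\varepsilon a^2,\\ \|FF^T-a^2P_{\mathcal Y}\|\le C\varepsilon a^2,\qquad \|GG^T-b^2P_{\mathcal X}\|\le C\varepsilon ab.\end{gathered} \tag{2.5}$$

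*Proof* Condition on $e$, and put $l_0=r+2$, $l=l_0+k$. Let $x_1,\dots,x_{l_0}$ and $y_1,\dots,y_{l_0}$ be orthonormal bases of $\mathcal X_0$ and $\mathcal Y_0$. For $j=1,\dots,k$ extend them by Gram–Schmidt, obtaining $x_{l_0+j}$ from $v_j$ and $y_{l_0+j}$ from $u_{j+1}$. If a vector already lies in the current span, choose a new orthogonal direction by a fixed rule. Let $\mathcal X,\mathcal Y$ be the final spans.

Let $\eta_i$ be the component of $Ex_i$ orthogonal to $y_1,\dots,y_{\max(l_0,i-1)}$. Let $\zeta_i$ be the component of $E^Ty_i$ orthogonal to $x_1,\dots,x_{\max(l_0,i)}$. Set

$$F=\sum_{i\le l}y_i\zeta_i^T,\qquad G=\sum_{i\le l}x_i\eta_i^T.$$

Each coefficient $y_i^TEx_j$ occurs in exactly one of $W$, $F$, $G^T$. Hence $E-W-F-G^T=(I-P_{\mathcal Y})E(I-P_{\mathcal X})$, which gives (2.4).

Now reveal $W$ and the $\eta_i,\zeta_i$ with $i\le l_0$, and then $\eta_{l_0+1},\zeta_{l_0+1},\eta_{l_0+2},\dots$ in turn. By the GKB recurrences, the next direction is always determined by what has been revealed. By orthogonal invariance and induction, the unrevealed block of $E$ has conditionally independent $\mathcal N(0,\tau^2)$ entries. So, given the past, $\eta_i$ is an isotropic Gaussian vector in the orthogonal complement of $y_1,\dots,y_{\max(l_0,i-1)}$.

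Add independent $\mathcal N(0,\tau^2)$ coordinates in these missing directions. This gives

$$[\eta_1\ \cdots\ \eta_l]=\tau Z-\tau[y_1\ \cdots\ y_l]\,\Gamma,$$

where $Z\in\mathbb R^{m\times l}$ is standard Gaussian, and $\Gamma\in\mathbb R^{l\times l}$ is standard Gaussian apart from a fixed pattern of zeros. Note that $\tau(\sqrt N+\sqrt l+t)\le C\varepsilon a$. By (2.3), both $\|W\|$ and $\tau\|\Gamma\|$ are at most $C\varepsilon a$, and the singular values of $[\eta_1\cdots\eta_l]$ are within $C\varepsilon a$ of $b$. Since $G\Pi=0$, we also have

$$\|GA_0\|=\|GA_0'\|\le\tau\|A_0'^TZ\|+\tau a\|\Gamma\|\le C\varepsilon a^2 .$$

The bounds for $F$ follow in the same way. □

## 3 The algorithm

### 3.1 Motivation

If the small terms in Lemma 2.1 are dropped, then on the Krylov subspaces

$$F(A^T-G)=a^2I,\qquad G(A-F)=b^2I,\qquad Gg=0. \tag{3.1}$$

Moreover $(A-G^T)f=g-e$, so $G$ removes the effect of the matrix noise on the exact solution. Similarly, $(A-F)^T$ annihilates $(I-\Pi)e$, which will locate $e$ relative to the vectors $u_j$. The maps $F$ and $G$ are not observable, but (3.1) involves only $A$, $g$, $a$ and $b$. We therefore impose (3.1) exactly on the projected problem.

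### 3.2 Proposed method

Let $\hat b>0$ and $\hat\delta\ge0$ be estimates of $b$ and $\delta$, and put $\hat a=\hat b\sqrt{n/m}$. Let $S\in\mathbb R^{k\times k}$ have ones on the first superdiagonal and zeros elsewhere. We seek upper triangular $k\times k$ matrices that solve the fixed-point equation

$$X=\big((B_k')^T-\hat b^2YS\big)^{-1},\qquad Y=\big(B_k''-\hat a^2SX\big)^{-1}. \tag{3.2}$$

Since $YS$ and $SX$ are strictly upper triangular, the inverses exist. Column $j$ of the first equation involves only the first $j-1$ columns of $Y$, and column $j$ of the second only the first $j$ columns of $X$. Thus (3.2) has a unique solution, obtained by two triangular solves per GKB step, and its leading blocks do not change with $k$. With $e_1$ the first unit vector, define

$$c=\frac1{\beta_1}\begin{pmatrix}1\\ Y^T(\hat a^2X^Te_1-\alpha_1e_1)\end{pmatrix},\qquad f^{(k)}=V_kX^T\big(\beta_1e_1-\hat\delta^2c_{1:k}\big). \tag{3.3}$$

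For fixed $\hat b$ and $\hat\delta$, step $j$ adds a multiple of $v_j$ to the iterate, so $f^{(j)}=P_jf^{(k)}$ for $j\le k$. Computing that multiple takes $O(j^2)$ operations.

For the analysis we introduce the computed counterparts of $F$ and $G$,

$$F_k=\hat a^2U_kXV_k^T,\qquad G_k=\hat b^2V_k\,[\,0\ \ Y\,]\,U_{k+1}^T,$$

and the functional $c(w)=c^TU_{k+1}^Tw$. Then $F_k\mathcal K_j\subseteq\mathcal U_j$, $G_k\mathcal U_{j+1}\subseteq\mathcal K_j$ and $G_kg=0$. By (2.1) and (3.2),

$$(A^T-G_k)U_k=V_kX^{-1},\qquad (A-F_k)V_k=U_{k+1}\begin{pmatrix}\alpha_1e_1^T-\hat a^2e_1^TX\\ Y^{-1}\end{pmatrix}.$$

It follows that $c(g)=1$, that $c$ vanishes on $(A-F_k)\mathcal K_k$, and that

$$x=(A^T-G_k)w,\qquad \langle x,f^{(k)}\rangle=\langle w,g\rangle-\hat\delta^2c(w)\qquad (x\in\mathcal K_k,\ w=F_kx/\hat a^2), \tag{3.4}$$

$$w=c(w)g+(A-F_k)x\qquad (w\in\mathcal U_{k+1},\ x=G_kw/\hat b^2). \tag{3.5}$$

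#### 3.2.1 Unknown noise levels

If the levels are not available, we draw an independent, uniformly distributed unit vector $v_0$ and take

$$\hat b=\|Av_0\|,\qquad \hat\delta^2=\frac1{c^TQ_k^{-1}c},\qquad Q_k=\Big(1+\frac1k\Big)I-\hat b^2\begin{pmatrix}0&0\\0&Y^TY\end{pmatrix}. \tag{3.6}$$

If $Q_k$ is not positive definite, we put $\hat\delta=0$. Table 1 collects the steps.

**Table 1** GKB-BA

| | **Input:** $A$, $g$, $k$, and optionally the noise levels. **Output:** $f^{(k)}$. |
|---|---|
| 1. | If $b$ is not given, compute $\hat b$ from (3.6). Put $\hat a=\hat b\sqrt{n/m}$. |
| 2. | For $j=1,\dots,k$, perform a GKB step and compute column $j$ of $X$ and of $Y$ from (3.2). |
| 3. | Compute $c$ from (3.3). If $\delta$ is not given, compute $\hat\delta$ from (3.6). |
| 4. | Compute $f^{(k)}$ from (3.3). |

## 4 Convergence analysis

### 4.1 The iterates are nearly best approximations

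In this subsection we assume (2.5) and $|\hat b-b|\le\varepsilon a$. Then also $|\hat a-a|\le\varepsilon a$ and $\hat a\le\hat b$. The key fact is that errors in (3.1) accumulate only linearly in $k$, however large $\|A\|/a$ may be.

**Lemma 4.1** *We have $\|F_k\|\le2\hat a$, $\|G_k\|\le2\hat b$, and*

$$\|(F-F_k)|_{\mathcal K_k}\|+\|(G-G_k)|_{\mathcal U_{k+1}}\|\le Ck\varepsilon a.$$

*Proof* Note that $FW^T=0$ and $GW=0$. By (2.4) and (2.5) there is $\varepsilon'=C\varepsilon$ such that $\|F\|\le(1+\varepsilon')\hat a$, $\|G\|\le(1+\varepsilon')\hat b$, and, for $w\in\mathcal Y$ and $x\in\mathcal X$,

$$\|F(A^T-G)w-\hat a^2w\|\le\varepsilon'\hat a^2\|w\|,\qquad \|G(A-F)x-\hat b^2x\|\le\varepsilon'\hat a\hat b\|x\|.$$

Put $\rho_{2j-1}=\|(F-F_k)|_{\mathcal K_j}\|/\hat a$ and $\rho_{2j}=\|(G-G_k)|_{\mathcal U_{j+1}}\|/\hat a$. Since $Gg=G_kg=0$, we have $\rho_0=0$.

Let $x\in\mathcal K_j$ and $w=F_kx/\hat a^2\in\mathcal U_j$. Applying $F$ to the first identity in (3.4) gives

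$$(F-F_k)x=\big[F(A^T-G)w-\hat a^2w\big]+F(G-G_k)w,$$

and here $\hat a\|w\|\le(1+\varepsilon'+\rho_{2j-1})\|x\|$. Next let $w\in\mathcal U_{j+1}$ and $x=G_kw/\hat b^2\in\mathcal K_j$. Applying $G$ to (3.5) gives

$$(G-G_k)w=\big[G(A-F)x-\hat b^2x\big]+G(F-F_k)x,$$

and here $\hat b\|x\|\le(1+\varepsilon'+\rho_{2j})\|w\|$. Both cases yield

$$\rho_i\le s_i(1+\varepsilon'+\rho_i),\qquad s_i=\varepsilon'+(1+\varepsilon')\rho_{i-1},\qquad 1\le i\le2k.$$

We may assume $80k^2\varepsilon'\le1$. If $\rho_{i-1}\le2(i-1)\varepsilon'$, then $s_i\le(2i-1)\varepsilon'+2i\varepsilon'^2\le2i\varepsilon'\le\frac12$. Therefore

$$\rho_i\le\frac{s_i(1+\varepsilon')}{1-s_i}\le s_i+\varepsilon's_i+4s_i^2\le(2i-1)\varepsilon'+20i^2\varepsilon'^2\le2i\varepsilon'.$$

By induction $\rho_i\le4k\varepsilon'$ for all $i\le 2k$, and the assertions follow. □

The next lemma shows that $\delta^2c$ approximates the coordinates of the noise $e$ in the basis $U_{k+1}$.

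**Lemma 4.2** *Outside a further event of probability at most $C\exp(-t^2/2)$, which does not depend on $\hat b$, we have $|\,\|e\|-\delta|\le C\varepsilon\delta$ and*

$$\delta|c(w)|\le C\|w\|,\qquad |\langle w,e\rangle-\delta^2c(w)|\le Ck\varepsilon\delta\|w\|\qquad(w\in\mathcal U_{k+1}).$$

*Proof* Let $e',g',g_0'$ be the images of $e,g,g_0$ under $I-\Pi$. By (2.3) with $l=1$, outside such an event,

$$|\,\|e\|-\delta|+\|\Pi e\|\le C\varepsilon\delta,\qquad \|A_0^Te'\|\le C\varepsilon a\delta,\qquad |\langle g_0',e\rangle|\le C\varepsilon\delta\|g_0'\|.$$

Hence $\|g'\|\ge(\delta+\|g_0'\|)/2$ and $|\langle g,e'\rangle-\delta^2|\le C\varepsilon\delta\|g'\|$.

By (3.5), (2.4) and Lemma 4.1,

$$w=c(w)g+A_0x+G^Tx+z,\qquad \|x\|\le C\|w\|/a,\qquad \|z\|\le Ck\varepsilon\|w\|,$$

where $z=Wx+(F-F_k)x$. The vectors $g'$ and $e'$ lie in $\mathcal Y_0$, so they are orthogonal to $G^Tx$. Taking the inner product with $g'$ and using $\|A_0'\|\le a$ gives $|c(w)|\,\|g'\|\le C\|w\|$. This proves the first bound.

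The inner product with $e'$ gives $|\langle w,e'\rangle-c(w)\langle g,e'\rangle|\le Ck\varepsilon\delta\|w\|$. Replacing $\langle w,e'\rangle$ by $\langle w,e\rangle$, and $\langle g,e'\rangle$ by $\delta^2$, costs at most $C\varepsilon\delta\|w\|$. □

We can now answer the first question of the introduction when the noise levels are known approximately.

**Theorem 4.3** *Assume (1.1) and (1.3). Let $k,t\ge1$, and suppose that $\varepsilon$ in (2.2) satisfies $k^2\varepsilon\le\varepsilon_0$. With probability at least $1-C\exp(-t^2/2)$, simultaneously for all $\hat b$ with $|\hat b-b|\le\varepsilon a$, all $\hat\delta\ge0$ and all $j\le k$,*

$$\|f^{(j)}-P_jf\|\le\Delta:=Ck\varepsilon\Big(\|f\|+\frac\delta a\Big)+C\,\frac{|\hat\delta^2-\delta^2|}{a\delta}. \tag{4.1}$$

*Consequently,*

$$\|f^{(j)}-f\|^2\le\min_{x\in\mathcal K_j}\|x-f\|^2+\Delta^2. \tag{4.2}$$

*Proof* Let $x\in\mathcal K_k$ be a unit vector and $w=F_kx/\hat a^2$, so that $\|w\|\le C/a$. Since $f\in\mathcal X_0$, (2.4) gives $Af=g-e+G^Tf+Wf$. By (3.4),

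$$\langle x,f-f^{(k)}\rangle=\hat\delta^2c(w)-\langle w,e\rangle+\langle w,Wf\rangle+\langle(G-G_k)w,f\rangle.$$

By (2.5) and Lemmas 4.1 and 4.2, the right-hand side is at most $\Delta$. This proves (4.1) for $j=k$. For $j<k$ apply $P_j$. Inequality (4.2) follows from Pythagoras' theorem. □

The minimum in (4.2) is nonincreasing in $j$, so up to the term $\Delta^2$ there is no semiconvergence in the first $k$ steps. It is also no larger than the squared error of any of the first $j$ iterates of LSQR, of GKB-FP, or of a hybrid method whose parameters are chosen with knowledge of $f$.

### 4.2 Removing the noise levels

From now on we make the following assumption.

**(H)** The sequences $\sigma_1\ge\sigma_2\ge\dots\ge0$, with $\sigma_1>0$, and $\xi=(\xi_i)$ are fixed and square summable. The numbers $a,\delta>0$ and the ratio $m/n\ge1$ are fixed, and $n\to\infty$. For each $n$,

$$A_0=\sum_{i\le n}\sigma_ip_iq_i^T,\qquad f=\sum_{i\le n}\xi_iq_i,$$

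with arbitrary orthonormal systems $(p_i)$ and $(q_i)$. The number of steps satisfies $k\to\infty$ and $k^5/n\to0$.

Thus $b$ is fixed and $N$ is bounded. Limits of random quantities are understood in probability.

**Lemma 4.4** *Under (H), the estimates (3.6) satisfy $\hat b\to b$ and $\hat\delta\to\delta$. With these estimates, $\max_{j\le k}\|f^{(j)}-P_jf\|\to0$.*

*Proof* Take $t^2=k$, so that $k^2\varepsilon\to0$ and $\varepsilon\sqrt n\to\infty$. Both $\|Ev_0\|-b$ and $\|A_0v_0\|$ have mean square $O(1/n)$. Hence $|\hat b-b|\le\varepsilon a$, (2.5) and the conclusions of Sect. 4.1 hold with probability tending to one. We work on this event. By (4.1), it remains to prove that $\hat\delta\to\delta$.

The matrix $Q_k$ represents the quadratic form $Q(w)=(1+1/k)\|w\|^2-\|G_kw\|^2/\hat b^2$ on $\mathcal U_{k+1}$. Since $Ge=0$, Lemmas 4.1 and 4.2 give

$$\|w\|^2-\frac{\|G_kw\|^2}{\hat b^2}\ge\frac{\langle w,e\rangle^2}{\|e\|^2}-Ck\varepsilon\|w\|^2\ge\delta^2c(w)^2-Ck\varepsilon\|w\|^2.$$

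Eventually $Ck\varepsilon<1/k$. Then $Q$ is positive definite, and $\hat\delta^2=\min\{Q(w):c(w)=1\}\ge\delta^2$.

For the upper bound let $\Phi=(A-F_k)(A^T-G_k)$, which maps $\mathcal U_j$ into $\mathcal U_{j+1}$. Fix $l$, and put $\pi(y)=(1-y/\sigma_1^2)^l$ and $w=\pi(\Phi)g$. Then $c(w)=1$, because $c$ vanishes on $\Phi\,\mathcal U_k$.

For bounded $u\in\mathcal U_k$, Lemmas 2.1 and 4.1 show that $x=(A^T-G_k)u\in\mathcal K_k$ is bounded and that

$$\Phi u=A_0A_0^Tu+G^Tx+o(1).$$

Since $\|A_0^TG^T\|=o(1)$, induction on the degree gives $w=w_0+G^Tx+o(1)$, with $w_0=\pi(A_0A_0^T)g$ and some bounded $x\in\mathcal K_k$. Also $Gw_0=o(1)$, because $Gg=0$ and $\|GA_0\|=o(1)$. Therefore

$$\|w\|^2=\|w_0\|^2+b^2\|x\|^2+o(1),\qquad G_kw=b^2x+o(1).$$

It follows that $\hat\delta^2\le Q(w)=\|w_0\|^2+o(1)$. Finally, $\|w_0\|\le\|e\|+\sigma_1\|\xi\|/\sqrt{2l+1}$, and $l$ is arbitrary. □

### 4.3 Nothing is lost by staying in the Krylov subspace

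We first compute the error of a general spectral filter. Put $H=A^TA$ and

$$\sigma_0=0,\quad p_0=e/\delta,\quad \gamma_0=\delta,\quad \gamma_i=\sigma_i\xi_i\ \ (i\ge1),\quad a_i=(\sigma_i^2+a^2)^{1/2}.$$

Define $z_i=A^Tp_i/a_i$ for $i\ge0$, and $\psi_i=q_i-\sigma_iz_i/a_i$ for $i\ge1$. Then

$$A^Tg=\sum_{i=0}^n\gamma_ia_iz_i,\qquad f=\sum_{i=1}^n\Big(\xi_i\psi_i+\frac{\gamma_i}{a_i}z_i\Big). \tag{4.3}$$

Let $\Lambda=[(b-a)^2,(b+a)^2]$ and $D_i(y)=a_i^2(\sigma_i^2+b^2)-\sigma_i^2y$. Let $\kappa_i$ be the measure with density

$$\frac{\sqrt{((b+a)^2-y)(y-(b-a)^2)}}{2\pi D_i(y)},\qquad y\in\Lambda,$$

together with, if $\sigma_i^2>ab$, an atom of mass $1-a^2b^2/\sigma_i^4$ at the zero of $D_i$. These atoms lie to the right of $\Lambda$, and different singular values give different atoms. Note that $D_0=a^2b^2$, and that $4D_i(y)\ge((b+a)^2-y)(y-(b-a)^2)$ on $\Lambda$.

For $\lambda>0$ define $\omega>b^2$ by $\lambda^2=(\omega-a^2)(\omega-b^2)/\omega$. Then

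$$\int\frac{d\kappa_i(y)}{y+\lambda^2}=\frac1{\sigma_i^2+\omega}. \tag{4.4}$$

This follows by Stieltjes inversion. Indeed, $\omega$ extends analytically to $-\lambda^2\notin\Lambda$ with $|\omega|>ab$. At $-\lambda^2=y\in\Lambda$ it satisfies $|\omega|=ab$ and $|\sigma_i^2+\omega|^2=D_i(y)$, and the atom comes from the pole $\omega=-\sigma_i^2$.

The next lemma is a standard type of computation for spiked matrices; compare [5, 25].

**Lemma 4.5** *Under (H), for every continuous function $h$ and fixed $i,j$,*

$$\langle z_i,h(H)z_j\rangle\to\delta_{ij}\int h\,d\kappa_i,\qquad \langle\psi_i,h(H)z_j\rangle\to0,\qquad \langle\psi_i,\psi_j\rangle\to\delta_{ij}\frac{a^2}{a_i^2}.$$

*Proof* With $R=(H+\lambda^2I)^{-1}$ we have

$$\begin{pmatrix}\lambda I&A\\-A^T&\lambda I\end{pmatrix}^{-1}=\begin{pmatrix}(I-ARA^T)/\lambda&-AR\\ RA^T&\lambda R\end{pmatrix}.$$

Suppose first that $A=E$. By the Marchenko–Pastur law [22], the normalized traces of the diagonal blocks tend to $1/\omega_1$ and $1/\omega_2$, where $\omega_1,\omega_2>0$ solve

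$$\omega_1=\lambda+a^2/\omega_2,\qquad \omega_2=\lambda+b^2/\omega_1 .$$

Thus $\omega_1\omega_2=\omega$ and $\lambda\omega_2=\omega-a^2$. By the two-sided orthogonal invariance of $E$, the compression of the inverse to a fixed number of orthonormal vectors on each side tends to $\operatorname{diag}(I/\omega_1,I/\omega_2)$. The vector $p_0$ may be included, since it is independent of $E$ and is asymptotically a unit vector orthogonal to each $p_i$.

If $A_0$ has fixed finite rank, the Woodbury formula shows that the limiting compression is block diagonal. Its block on $(p_i,q_i)$ is

$$\begin{pmatrix}\omega_1&\sigma_i\\-\sigma_i&\omega_2\end{pmatrix}^{-1}=\frac1{\sigma_i^2+\omega}\begin{pmatrix}\omega_2&-\sigma_i\\ \sigma_i&\omega_1\end{pmatrix},$$

and its entry on $p_0$ is $1/\omega_1$. Truncating $A_0$ at rank $l$ changes the inverse by at most $\sigma_{l+1}/\lambda^2$, so the same limits hold under (H). Hence

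$$\langle z_i,Rz_j\rangle\to\frac{\delta_{ij}}{\sigma_i^2+\omega},\qquad \langle q_i,Rz_j\rangle\to\frac{\delta_{ij}\,\sigma_i}{a_i(\sigma_i^2+\omega)}.$$

This proves the first two assertions for $h(y)=1/(y+\lambda^2)$. These functions span a dense subspace of the continuous functions on any compact interval in $[0,\infty)$, and $\|A\|\le\sigma_1+a+b+1$ with probability tending to one. So the two assertions hold for all $h$. The third follows on taking $h=1$. □

Insert (4.3) into $f-h(H)A^Tg$. With probability tending to one, the terms with $i>l$ have total norm at most a constant times $(\sum_{i>l}\xi_i^2)^{1/2}$. Lemma 4.5 therefore gives $\|f-h(H)A^Tg\|^2\to\mathcal R(h)$, where

$$\mathcal R(h)=\sum_{i\ge1}\frac1{a_i^2}\Big[a^2\xi_i^2+\gamma_i^2\int(1-a_i^2h)^2d\kappa_i\Big]+a^2\delta^2\int h^2d\kappa_0. \tag{4.5}$$

This expression can be minimized pointwise. The minimizer $h_*$ equals $1/a_i^2$ at the atom of $\kappa_i$, and in the interior of $\Lambda$

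$$h_*(y)=\frac{\sum_{i\ge1}\gamma_i^2/D_i(y)}{\delta^2/b^2+\sum_{i\ge1}\gamma_i^2a_i^2/D_i(y)}. \tag{4.6}$$

Thus $0\le h_*\le1/a^2$. We define $d\ge0$ by

$$d^2=\mathcal R(h_*)=\|\xi\|^2-\sum_{\sigma_i^2>ab}\xi_i^2\,\frac{\sigma_i^4-a^2b^2}{\sigma_i^2(\sigma_i^2+a^2)}-\sum_{i\ge1}\gamma_i^2\int_\Lambda h_*\,d\kappa_i. \tag{4.7}$$

To compare with arbitrary methods, draw $(p_i)$ and $(q_i)$ independently from the Haar measure, that is, uniformly. By an *estimator* we mean any measurable function of $A$, $g$ and auxiliary independent randomness such as $v_0$. It may depend on $(\sigma_i)$, $\xi$, $a$, $b$ and $\delta$.

Call a sequence of random vectors $\psi$ *invisible* if $\langle\psi,w\rangle\to0$ for every sequence of estimators $w$ with $\|w\|\le1$. Invisibility is preserved by linear combinations and by multiplication by $A$ or $A^T$. We produce invisible vectors through integration by parts on the orthogonal group, in the manner of second order Stein identities [4].

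**Lemma 4.6** *Under (H) with Haar singular vectors, for each $i\ge1$ the vectors $\psi_i$ and*

$$\theta_i=\frac{D_i(H)z_i}{a_i}-\frac{ab^2}{\delta}\gamma_iz_0$$

*are invisible.*

*Proof* Hold $A$ and $g$ fixed, and regard $E=A-A_0$ and $e=g-g_0$ as functions of the singular vectors. The conditional density of the singular vectors with respect to Haar measure is proportional to

$$\exp\Big(-\frac{\|E\|_F^2+(b/\delta)^2\|e\|^2}{2\tau^2}\Big).$$

For skew-symmetric $\Omega$, let $\partial_\Omega$ be the derivative at $s=0$ along $p_j\mapsto\exp(s\Omega)p_j$, applied to all $j\ge1$. The derivative of the log-density is $\tau^{-2}\operatorname{tr}(M^T\Omega)$, where $M=EA_0^T+(b/\delta)^2eg_0^T$. By invariance of Haar measure,

$$\mathbb E\big[\varphi\operatorname{tr}(M^T\Omega)\big]=-\tau^2\,\mathbb E[\partial_\Omega\varphi]$$

for functions $\varphi$ that are smooth in the singular vectors and for which both sides are integrable. Put

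$$\chi_i=Mp_i-b^2p_i=\sigma_iAq_i-(\sigma_i^2+b^2)p_i+(b/\delta)^2\gamma_ie .$$

Let $w$ be an estimator with $\|w\|\le1$, and let $J=\langle w,\chi_i\rangle$. Apply the identity to $\varphi=J\langle w,\Omega p_i\rangle$, and sum over the elementary matrices $\Omega=e_\mu e_\nu^T-e_\nu e_\mu^T$, $\mu<\nu$. Since $\sum\operatorname{tr}(M^T\Omega)\Omega=M-M^T$ and $\sum\Omega^2=-(m-1)I$, we obtain

$$\mathbb E\big[J\langle w,\chi_i+\tau^2p_i-M^Tp_i\rangle\big]=-\tau^2\,\mathbb E\sum_\Omega(\partial_\Omega J)\langle w,\Omega p_i\rangle.$$

Here $\partial_\Omega J=-\langle w,\Omega u\rangle$, with the bounded vector $u=(\sigma_i^2+b^2)p_i+(b/\delta)^2\gamma_ig_0$. As $\sum_\Omega\langle w,\Omega x\rangle^2\le\|x\|^2$ for every $x$, the right-hand side is $O(1/n)$. The vector

$$M^Tp_i=A_0E^Tp_i+(b/\delta)^2\langle e,p_i\rangle g_0$$

has mean square $O(1/n)$. Hence $\mathbb EJ^2\le O(1/n)+O(n^{-1/2})(\mathbb EJ^2)^{1/2}$. So $\mathbb EJ^2=O(1/n)$, and $\chi_i$ is invisible.

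Now rotate the $q_j$ instead, which leaves $g_0$ unchanged. The same argument applies with $M=E^TA_0$ and with $n$ in place of $m$. It shows that $Mq_i-a^2q_i=-a_i^2\psi_i$ is invisible. Finally, $\theta_i=\sigma_iH\psi_i-A^T\chi_i$. □

The following theorem answers the second question of the introduction.

**Theorem 4.7** *Assume (1.1), (1.3) and (H). Let $f^{(k)}$ be computed by GKB-BA with the estimates (3.6), and let $d$ be given by (4.7).*

*(a) For every choice of singular vectors, $\|f^{(k)}-f\|\to d$ in probability.*

*(b) For Haar singular vectors, every sequence of estimators $\tilde f$ satisfies*

$$\|\tilde f-f\|^2=d^2+\|\tilde f-f^{(k)}\|^2+o_P(1)\big(1+\|\tilde f-f^{(k)}\|\big). \tag{4.8}$$

*In particular, $\mathbb P(\|\tilde f-f\|\le d-\eta)\to0$ for every $\eta>0$.*

*Proof* The algorithm commutes with orthogonal changes of coordinates. Hence the law of $\|f^{(k)}-f\|$ does not depend on the singular vectors, and we may take them to be Haar.

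We first show that the error of a nearly optimal polynomial filter is nearly invisible. For polynomials $h,h_1,\dots,h_l$, the vector

$$\psi=\sum_{i=1}^l\big(\xi_i\psi_i+\gamma_ih_i(H)\theta_i\big)$$

is invisible by Lemma 4.6. As in (4.5), $\|f-h(H)A^Tg-\psi\|^2$ tends to

$$\begin{aligned}&\sum_{i=1}^l\frac{\gamma_i^2}{a_i^2}\int(1-a_i^2h-D_ih_i)^2d\kappa_i+a^2\delta^2\int\Big(h-\frac{b^2}{\delta^2}\sum_{i=1}^l\gamma_i^2h_i\Big)^2d\kappa_0\\&\qquad+\sum_{i>l}\frac1{a_i^2}\Big[a^2\xi_i^2+\gamma_i^2\int(1-a_i^2h)^2d\kappa_i\Big].\end{aligned} \tag{4.9}$$

Let $\Lambda'$ be a compact interval in the interior of $\Lambda$. Evaluate (4.9) at $h=h_*$, with $h_i=(1-a_i^2h_*)/D_i$ on $\Lambda'$ and $h_i=0$ elsewhere. The integrands in the first sum vanish on $\Lambda'$ and at the atoms. On $\Lambda'$ the $h_i$ are uniformly bounded, and (4.6) says exactly that

$$h_*=\frac{b^2}{\delta^2}\sum_{i\ge1}\gamma_i^2h_i .$$

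As $l\to\infty$, the upper limit of (4.9) is therefore at most a fixed multiple of $\kappa(\Lambda\setminus\Lambda')$, where $\kappa=\sum_{i\ge0}\gamma_i^2\kappa_i$. This measure is finite, has compact support and has no atoms in $\Lambda$. So (4.9) can be made arbitrarily small by choosing first $\Lambda'$ and then $l$.

For fixed $l$, both (4.9) and $\mathcal R$ are continuous with respect to the norm of $L^2(\kappa)$, in which polynomials are dense. Thus for every $\eta>0$ there are a polynomial $h$ and an invisible $\psi$ such that $z=h(H)A^Tg$ satisfies

$$\big|\,\|f-z\|-d\,\big|\le\eta,\qquad \|f-z-\psi\|\le\eta$$

with probability tending to one.

For large $n$ we have $z\in\mathcal K_k$, so $x=f^{(k)}-z$ is an estimator with values in $\mathcal K_k$. By Lemma 4.4, and by the invisibility of $\psi$ tested against $x/\|x\|$,

$$\|x\|^2=\langle f^{(k)}-P_kf,x\rangle+\langle f-z,x\rangle\le(\eta+o_P(1))\|x\|.$$

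Hence $\|f-f^{(k)}\|$ is within $2\eta+o_P(1)$ of $d$, and $f-f^{(k)}$ is within $2\eta+o_P(1)$ of $\psi$. Since $\eta$ is arbitrary, (a) holds and $f-f^{(k)}$ is itself invisible.

Now expand $\|(\tilde f-f^{(k)})-(f-f^{(k)})\|^2$. By invisibility the cross term is $o_P(1)\|\tilde f-f^{(k)}\|$, which gives (4.8). Completing the square in (4.8) gives $\|\tilde f-f\|^2\ge d^2-o_P(1)$. □

By averaging, for every method the last assertion in (b) holds along some deterministic choice of singular vectors. So $d$ is the exact asymptotic minimax error, in probability, over the problems with given $(\sigma_i)$ and $\xi$. For methods that commute with orthogonal changes of coordinates, it holds for every choice. By (4.8), the optimal method is also essentially unique: any estimator whose error tends to $d$ agrees asymptotically with GKB-BA.

## 5 Comparison with Tikhonov regularization

The first sum subtracted in (4.7) comes from the singular values of $A$ that stand clear of the noise. The second comes from those buried in it. For example, let $\sigma_1=\xi_1=a=b=\delta=1$, with all other $\sigma_i$ and $\xi_i$ zero. Then the first sum is empty, $h_*(y)=1/(6-y)$, and $d^2=(3-\sqrt3)/2\approx0.63$.

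In general, take $h=0$ on $\Lambda$ and $h=h_*$ at the atoms in (4.5), and use $\sigma_i^2\kappa_i(\Lambda)\le ab$. For every $\delta$ this gives

$$\sum_{i\ge1}\frac{a^2\xi_i^2}{\sigma_i^2+a^2}\le d^2\le\Big(1+\frac ba\Big)\sum_{i\ge1}\frac{a^2\xi_i^2}{\sigma_i^2+a^2}. \tag{5.1}$$

Tikhonov regularization, at which hybrid methods such as GKB-FP settle, can be much worse.

**Theorem 5.1** *Assume (1.1), (1.3) and (H), with $m>n$. Suppose that $\sum_{\sigma_i\le s}\xi_i^2\asymp s^{2\nu}$ as $s\to0$, for some $0<\nu<1$. There is $K$, depending only on $(\sigma_i)$, $\xi$ and $m/n$, such that the following holds for all sufficiently small $a$. We have $d\le Ka^\nu$, whereas with probability tending to one as $n\to\infty$,*

$$\inf_{\lambda>0}\|f_\lambda-f\|\ge K^{-1}a^{2\nu/(\nu+2)}.$$

*If also $\delta\le a\|\xi\|$, then with probability tending to one every fixed point $\lambda$ of $\|r_\lambda\|/\|f_\lambda\|$ satisfies $\|f_\lambda-f\|\ge K^{-1}$.*

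*Proof* The bound on $d$ follows from (5.1) by summing over dyadic ranges of $\sigma_i$.

Project out $p_1,\dots,p_l$ and apply (2.3). This shows that the smallest singular value of $A$ is at least $b-a-\sigma_{l+1}-o_P(1)$ for every fixed $l$. So, with probability tending to one, the spectrum of $H$ lies in a fixed compact subinterval of $(0,\infty)$. There the functions $h_\lambda(y)=1/(y+\lambda^2)$ form a precompact family. Hence $\|f_\lambda-f\|^2\to\mathcal R(h_\lambda)$ uniformly in $\lambda>0$.

Differentiating (4.4) with respect to $\lambda^2$ gives

$$\int h_\lambda^2\,d\kappa_i=\frac{1}{(1-a^2b^2/\omega^2)(\sigma_i^2+\omega)^2}.$$

Substituting in (4.5) and dropping nonnegative terms, we find

$$\mathcal R(h_\lambda)\ge\sum_{i\ge1}\frac{\omega^2\xi_i^2}{(\sigma_i^2+\omega)^2}+\frac{a^2b^2}{\omega^2}\sum_{i\ge1}\frac{\sigma_i^4\xi_i^2}{(\sigma_i^2+\omega)^2}. \tag{5.2}$$

For $\omega$ below a small constant, this is at least a multiple of $\omega^\nu+a^4/\omega^2\ge a^{4\nu/(\nu+2)}$. For larger $\omega$ it is bounded below by a positive constant. This proves the bound for the best parameter.

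Next, $\|r_\lambda\|^2+\lambda^2\|f_\lambda\|^2=\|g\|^2-\langle A^Tg,f_\lambda\rangle$. By (4.3) and Lemma 4.5, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,

$$1+\frac{\|r_\lambda\|^2}{\lambda^2\|f_\lambda\|^2}\to\frac{1-a^2b^2/\omega^2}{1-b^2/\omega}\cdot\frac{\sum_{i\ge0}\gamma_i^2/(\sigma_i^2+\omega)}{\sum_{i\ge0}\gamma_i^2a_i^2/(\sigma_i^2+\omega)^2}.$$

At a fixed point the left-hand side equals 2. If $\delta\le a\|\xi\|$, both sums tend to $\|\xi\|^2$ as $\omega\to0$ and $a^2/\omega\to0$. So there is $K'$ such that the right-hand side is below $3/2$ for $K'a^2\le\omega\le1/K'$. With probability tending to one, this range contains no fixed point. Outside it, (5.2) is bounded below by a positive constant independent of $a$. □

Under these assumptions, the best Tikhonov error exceeds the limiting error of GKB-BA by a factor of order at least $a^{-\nu^2/(\nu+2)}$. The last assertion of the theorem concerns noisy matrices, for which the fixed-point rule was not designed.

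## 6 Conclusions

When both the matrix and the right-hand side carry Gaussian white noise, the bidiagonal matrix and the noise levels determine the best Krylov approximation to the exact solution, up to the error (4.1). Replacing the scalar fixed point of GKB-FP by the triangular fixed point (3.2) computes this approximation. In the limit (H) the noise levels can be estimated as well, and the error stabilizes at the lowest level attainable without knowledge of the singular vectors.

Our analysis assumes exact arithmetic and allows at most a constant times $n^{1/5}$ steps. Some restriction on $k$ is necessary, since $P_nf=f$ and $d>0$ whenever $\xi\ne0$, but we do not know the best exponent. We have proved no rate for the estimate of $\delta$, and the algorithm has yet to be tested numerically. Non-Gaussian or structured matrix noise, and the effect of rounding errors, remain open.
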